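Claude

*Autonomous unpublished manuscript*

Letter

# The Exact Exponent of Single-Agent Overshoot in Distributed Dual Gradient Dynamics on Weighted Undirected Networks

Dear editor,

Dual gradient dynamics solve a linearly constrained problem by minimizing the Lagrangian exactly and moving the multiplier along the dual gradient. Guo, Shi and Cao [1, Theorem 2] proved exponential convergence for smooth strongly convex costs with no rank condition on the equality constraints. Their motivating application is consensus optimization among $N$ agents. Their estimate controls the Euclidean norm of the stacked error. If all agents start within distance $R$ of the optimizer, it only guarantees that a given agent stays within a distance of order $\sqrt N R$.

In [2], a Euclidean estimate with the same prefactor is proved for this flow, which is called there a zero-gradient-sum algorithm. We know of no smaller published prefactor for vector variables on general networks. In [3], worst-agent performance of decentralized methods is studied numerically. The continuum analogue of the flow is a nonlinear diffusion system [4], and self-similar blow-up is known for general parabolic systems [5].

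In this letter, we determine how far the prefactor can be improved. There is a constant $\gamma^*$, given by an explicit variational formula, with

$$\frac18<\gamma^*<\frac{2-\sqrt2}{4}\approx0.146 .$$

For every $\gamma>\gamma^*$, the factor $\sqrt N$ can be replaced by $N^\gamma$ on all weighted undirected networks, with a constant depending only on $\gamma$ and the condition number. For every $\gamma<\gamma^*$, we construct weighted networks on which one agent overshoots by a factor of order $N^\gamma$. In these examples, the condition number and the dimension depend on $\gamma$ but not on $N$.

The upper bound combines multipliers of Zames–Falb type [6], taken in logarithmic time, with the $\ell^p$ sector inequality for symmetric Markov generators [7]. The lower bound turns the absence of a multiplier into a trajectory, as is done for Lur'e systems in [8]. It then recovers the costs by convex interpolation, as in [9].

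**Problem statement:**

Consider the problem $\min_{x\in\mathbb R^n}\sum_{i=1}^N f_i(x)$, where $N\ge2$, and denote its solution by $x^*$.

Assumption 1: Each $f_i$ is $\mu$-strongly convex and has an $l$-Lipschitz gradient. The matrix $\mathcal L$ is the Laplacian of a connected undirected graph with positive edge weights.

Let $\kappa=l/\mu$, and let $\lambda_2$ be the smallest positive eigenvalue of $\mathcal L$. The distributed dynamics [1, (17)], started from the zero multiplier, are

$$x^i=\nabla f_i^*(\eta^i),\qquad \dot\eta^i=-\sum_j\mathcal L_{ij}x^j,\qquad \eta^i(0)=0. \tag{1}$$

Thus each agent starts at its own minimizer. With $R=\max_i\|x^i(0)-x^*\|$, the Euclidean analysis gives

$$\max_i\|x^i(t)-x^*\|\le\sqrt{\kappa N}\,R\,e^{-\lambda_2t/l}. \tag{2}$$

We ask for the smallest power of $N$ that can appear in such an estimate.

Throughout, $\mathrm i$ is the imaginary unit and $[h]=\min\{h^2,1\}$. The positive constants $c$ and $C$ may change from line to line.

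**Main results:** This section defines the exponent and then states the matching bounds.

For $0<a<1/2$ and $h\ne0$, let

$$m_{a,h}(\omega)=\int_0^h\big(e^{-(1-2a)r}-e^{-(1-a-\mathrm i\omega)r}\big)\,dr .$$

This function is continuous on $\overline{\mathbb R}=\mathbb R\cup\{\infty\}$, and $m_{a,h}(-\omega)=\overline{m_{a,h}(\omega)}$. An *$a$-multiplier* is a finite sum $m=\sum_jc_jm_{a,h_j}$ with $c_j>0$ and $\operatorname{Re}m>0$ on $\overline{\mathbb R}$. Such sums exist by Example 1 below. Taking the infimum over all $a$-multipliers, define

$$\psi(a)=\inf_m\sup_\omega|\arg m(\omega)|,\qquad q(a)=\frac{1-\cos\psi(a)}2,$$

$$\gamma^*=\max_{0\le\vartheta\le1}\ \inf_{0<a<1/2}\big\{\vartheta a+(1-\vartheta)q(a)\big\}. \tag{3}$$

The maximum exists because the infimum is upper semicontinuous in $\vartheta$.

Theorem 1: Let $\gamma^*<\gamma\le1/2$. There is a constant $C$, depending only on $\kappa$ and $\gamma$, such that under Assumption 1 the solution of (1) satisfies

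$$\max_i\|x^i(t)-x^*\|\le C\,N^{\gamma}R\,e^{-(\gamma-\gamma^*)\lambda_2t/l},\qquad t\ge0 .$$

Proof: See Appendix A. ■

The exponent cannot be lowered, even if the decaying factor is dropped.

Theorem 2: Let $0<\gamma<\gamma^*$. There exist $\kappa$, $n$ and $c>0$ such that, for arbitrarily large $N$, some instance satisfying Assumption 1 has $R>0$ and

$$\sup_{t\ge0}\max_i\|x^i(t)-x^*\|\ge c\,N^\gamma R .$$

Proof: See Appendices B and C. ■

Theorem 3: For $0<a<1/2$,

$$\frac{1-2a}{1+a}\le\sin\psi(a)\le1-2a. \tag{4}$$

Moreover, $1/8<\gamma^*<(2-\sqrt2)/4$.

Proof: See Examples 1 and 2. ■

Next, consider the fixed-time system of [10] and [1, (16)], applied to the same consensus problem from the zero multiplier. Away from equilibria, its vector field is a positive continuous multiple of the dual gradient. It therefore traces the same orbit as (1), which gives the following result.

Corollary 1: Theorem 1 without its exponential factor, and Theorem 2, also hold for the fixed-time system.

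**Illustrative examples:**

The objects dual to multipliers are kernels. For $0<\phi<\pi/2$, a *$\phi$-kernel* is a function $k(r)=\int\cos(\omega r-\phi)\,d\nu(\omega)$, where $\nu$ is a nonzero finite positive measure on $\mathbb R$. For continuous $k$ and any $a<1/2$, put

$$\mathcal D^a_h(k)=\int_0^h\big(e^{-(1-a)r}k(r)-e^{-(1-2a)r}k(0)\big)\,dr .$$

For a $\phi$-kernel and $0<a<1/2$,

$$\mathcal D^a_h(k)=-\int\operatorname{Re}\big(e^{-\mathrm i\phi}m_{a,h}\big)\,d\nu. \tag{5}$$

Hence, if $\mathcal D_h^a(k)\ge0$ for all $h$, then $\psi(a)\ge\pi/2-\phi$.

Example 1 (a multiplier): As $h\to+\infty$, $m_{a,h}$ converges uniformly to

$$m_{a,\infty}(\omega)=\frac1{1-2a}\cdot\frac{a-\mathrm i\omega}{1-a-\mathrm i\omega}.$$

The second factor traces the circle with diameter $[a/(1-a),1]$ once. Its largest argument is $\arcsin(1-2a)$, which proves the right inequality in (4).

Now let $a=(2-\sqrt2)/4$. Then $\operatorname{Re}(e^{-\mathrm i\pi/4}m_{a,\infty})$ is nonnegative and vanishes at a single point $\omega_0\notin\{0,\infty\}$. As $h\to-\infty$, $m_{a,h}(\omega_0)$ is dominated by a rotating term of order $e^{(1-a)|h|}$. So $\operatorname{Re}(e^{-\mathrm i\pi/4}m_{a,h}(\omega_0))>0$ for some $h<0$.

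For small $\varepsilon>0$ and then large $h'$, the sum $m=m_{a,h'}+\varepsilon m_{a,h}$ satisfies $\operatorname{Re}(e^{-\mathrm i\pi/4}m)>0$ on $\overline{\mathbb R}$. By conjugate symmetry, $\psi(a)<\pi/4$, that is, $q(a)<a$. The infimum in (3) is therefore less than $a$ for $\vartheta<1$, and it is zero for $\vartheta=1$. Thus $\gamma^*<(2-\sqrt2)/4$.

Example 2 (a kernel): Let $y_0=\sqrt{3a/(2-a)}$ and $\phi=2\arctan y_0$, so that $\cos\phi=(1-2a)/(1+a)$. Let $y$ be gamma distributed with shape $2$ and scale $y_0/3$, and let $\nu$ be the law of $(1-a)y$. With $d=(1-a)y_0/3$ and $\beta=a(1-a)/(1-2a)\ge a$,

$$\frac{k(r)}{k(0)}=\frac{1+2\beta r-d^2r^2}{(1+d^2r^2)^2}.$$

For $r<0$, this is at most $\max\{1+2\beta r,0\}\le e^{ar}$. Hence $\mathcal D^a_h(k)\ge0$ for $h<0$.

For $r>0$, the function $1+2\beta r-d^2r^2-e^{ar}(1+d^2r^2)^2$ is concave and vanishes at $0$. So $\mathcal D_h^a(k)$ first increases and then decreases in $h>0$. Its limit satisfies

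$$\frac{\mathcal D^a_\infty(k)}{\cos\phi}=\frac1{1-a}\,\mathbb E\,\frac{1+y\tan\phi}{1+y^2}-\frac1{1-2a}.$$

Since $\mathbb E(y-y_0)^2=y_0^2/3$,

$$\mathbb E\,\frac{1+y\tan\phi}{1+y^2}=\frac1{1-y_0^2}\,\mathbb E\Big(1-\frac{(y-y_0)^2}{1+y^2}\Big)\ge\frac{1-y_0^2/3}{1-y_0^2}=\frac{1-a}{1-2a}.$$

Thus $\mathcal D_h^a(k)\ge0$ for all $h$, and the left inequality in (4) follows.

By convexity, $(1-2a)/(1+a)\ge\frac23-\frac{64}{27}(a-\frac18)$. Combining this with $2\sin\psi+\sqrt5\cos\psi\le3$ gives

$$q(a)\ge\frac{3-\sqrt5}6-\frac{64}{27\sqrt5}\Big(a-\frac18\Big).$$

Take $\vartheta/(1-\vartheta)=64/(27\sqrt5)$ in (3). Since $(3-\sqrt5)/6>1/8$, we obtain $\gamma^*>1/8$.

**Conclusions:** On weighted undirected networks, the single-agent form of [1, Theorem 2] holds with prefactor $N^\gamma$ for every $\gamma>\gamma^*$. For every $\gamma<\gamma^*$, it fails for some condition number and dimension. We have not found a closed form for (3). The endpoint $\gamma=\gamma^*$ and the exponent at a prescribed condition number remain open.

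**Appendix A:**

Proof of Theorem 1: Translate so that $x^*=0$, and assume $R>0$.

Step 1: Bound the Euclidean error and each agent's time average. Let $E_i=f_i(0)+f_i^*(\eta^i)$. This is a Bregman divergence, so

$$\frac\mu2\|x^i\|^2\le E_i\le\frac l2\|x^i\|^2,\qquad \dot E_i=\langle x^i,\dot\eta^i\rangle .$$

Let $\bar x$ be the mean of the $x^i$. As in [2], the relations $\sum_i\eta^i=0$ and $\sum_if_i(0)\le\sum_if_i(\bar x)$ give $\sum_iE_i\le\frac l2\sum_i\|x^i-\bar x\|^2$. Also $\sum_i\dot E_i\le-\lambda_2\sum_i\|x^i-\bar x\|^2$. This proves (2).

It suffices to show that, for every $\gamma'>\gamma^*$,

$$\max_i\|x^i(t)\|\le CN^{\gamma'}R. \tag{6}$$

Indeed, let $\varepsilon=\gamma-\gamma^*$ and $\gamma'=\gamma^*+\varepsilon/2$, and take the geometric mean of (6) and (2) with weights $1-\varepsilon$ and $\varepsilon$. By rescaling the variables, costs and edge weights, we need only prove (6) for $R=\mu=t=1$.

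We have $\dot E_i\le-\frac12\sum_j\mathcal L_{ij}\|x^j\|^2$. Multiply by $e^{-t}$ and integrate. The numbers $I_i=\int_0^\infty e^{-t}\|x^i\|^2dt$ then satisfy $I_i+(\mathcal LI)_i\le\kappa$. At an index maximizing $I_i$, one has $(\mathcal LI)_i\ge0$. Hence $I_i\le\kappa$ for all $i$.

From now on use $s=-\ln(1-t)$, so that $s=\infty$ corresponds to $t=1$. Then

$$\int_0^{S}\|x^i(s)\|^2ds\le\kappa e^{S+1}\quad\text{for all } S>0. \tag{7}$$

Step 2: Derive a dissipation inequality for each agent. Fix an $a$-multiplier $m=\sum_jc_jm_{a,h_j}$ with $|\arg m|\le\psi$, where $0<\psi<\pi/2$. For $u,v\in L^2(\mathbb R;\mathbb R^n)$, let $k_{u,v}(r)=\int\langle u(s),v(s+r)\rangle ds$. With the unitary Fourier transform, define

$$Q(u,v)=-\sum_jc_j\mathcal D^a_{h_j}(k_{u,v})=\int m(\omega)\,\hat u(\omega)^*\hat v(\omega)\,d\omega .$$

The symmetric part of $Q$ is an inner product, whose norm $\|\cdot\|_m$ is equivalent to the $L^2$ norm. The skew part is bounded by $\tan\psi\,\|u\|_m\|v\|_m$.

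Let $\chi$ be smooth, zero on $(-\infty,0]$ and one on $[1,\infty)$. Put

$$u_i=\chi e^{-as}x^i,\qquad v_i=\sum_j\mathcal L_{ij}u_j=-\chi e^{(1-a)s}\frac{d\eta^i}{ds}.$$

Both lie in $L^2$. Substitution gives $\mathcal D_h^a(k_{u_i,v_i})=\int e^{(1-2a)s}T_h(s)\,ds$, where

$$T_h(s)=\int_s^{s+h}\big\langle\chi(r)x^i(r)-\chi(s)x^i(s),\ \chi(r)\,d\eta^i(r)\big\rangle .$$

Take an integer $S\ge1+\max_j|h_j|$, and let $h$ be one of the $h_j$.

- For $s\le-S$, $T_h(s)=0$.
- For $s\ge S$, $T_h(s)$ is a Bregman divergence of $f_i^*$, so $T_h(s)\ge\frac12\|x^i(s+h)-x^i(s)\|^2$.
- For $|s|\le S$, integrate by parts using the primitives $E_i$ and $\eta^i-\nabla f_i(0)$. Their sizes are at most $\kappa\|x^i\|^2$ and $\kappa\|x^i\|$. By (7), $\int_{-S}^S|T_h|\,ds\le C$.

Write $x^i(s)-x^i(\infty)$ as a telescoping sum with step $|h_1|$. Since $1-2a>0$, the weighted norms of its terms are bounded by a geometric series. Therefore

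$$Q(u_i,v_i)\le C-cZ_i^2,\qquad Z_i^2:=\int_S^\infty e^{(1-2a)s}\|x^i(s)-x^i(\infty)\|^2ds. \tag{8}$$

Averaging over $[S,S+1]$ and using (7) gives $\|x^i(\infty)\|\le C(1+Z_i)$. Since $a>0$, also

$$U_i:=\|u_i\|_m\le C(1+Z_i). \tag{9}$$

Step 3: Sum over the network. Put $q=(1-\cos\psi)/2$ and $p=1/q>2$, so that $(p-2)\tan\psi=2\sqrt{p-1}$. Let $J(u)=\|u\|_m^{p-2}u$. Suppose $d$ has components of length $d_1$ along $u$ and $d_2$ orthogonal to $u$. Then

$$Q(J'(u)d,d)\ge\|u\|_m^{p-2}\big((p-1)d_1^2+d_2^2-(p-2)\tan\psi\,d_1d_2\big)\ge0 .$$

Integrating along segments and using the symmetry of $\mathcal L$,

$$\sum_iU_i^{p-2}Q(u_i,v_i)=\sum_{i<j}|\mathcal L_{ij}|\,Q\big(J(u_i)-J(u_j),u_i-u_j\big)\ge0 .$$

By (8), $\sum_iU_i^{p-2}(cZ_i^2-C)\le0$. Agents with $cZ_i^2\le2C$ have bounded $U_i$ by (9), so the negative terms total $O(N)$. Consequently,

$$U_i^{p-2}Z_i^2\le CN\quad\text{for every } i. \tag{10}$$

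Step 4: Bound the final value. Let $X=\|x^i(\infty)\|$, which we may assume exceeds a large constant. Let $j$ be the largest integer with

$$\int_j^{j+1}\|x^i(s)-x^i(\infty)\|^2ds\ge X^2/4 .$$

By (7), it exists and $j\ge S$. Thus $Z_i^2\ge ce^{(1-2a)j}X^2$. By maximality, $x^i$ has $L^2$ norm at least $X/2$ on $[j+1,j+2]$, so $U_i\ge ce^{-aj}X$. Writing $e^j=N^\vartheta$, inequality (10) becomes

$$X\le CN^{\vartheta a+(1-\vartheta)q}. \tag{11}$$

The number $\vartheta$ does not depend on the multiplier. By (3) and compactness, there are finitely many choices of $(a,m,\psi)$ such that, for every $\vartheta\in[0,1]$, one of them makes the exponent in (11) less than $\gamma'$. For $\vartheta\ge1$, choose $a<\gamma'$ and take $\psi$ so close to $\pi/2$ that $q>a$. The exponent is then at most $a$. This proves (6). ■

**Appendix B:**

Call a continuous, compactly supported function $k$ *$a$-strict* if $k(0)>0$ and $\mathcal D_h^a(k)\ge c[h]$ for all $h$.

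Strictness persists, with a uniform constant, under small changes of $a<1/2$ and under $C^1$-small changes of $k$ with supports in a fixed interval $[-H,H]$. Indeed, the change in $\mathcal D_h^a$ is $o(1)[h]$ for $h\ge-H$, while $\mathcal D^a_h\ge\mathcal D^a_{-H}$ for $h<-H$.

Lemma 1: Let $0\le a_0<1/2$ and $0<\phi<\phi'<\pi/2$. Suppose $\psi(a)>\pi/2-\phi$ for all $a>a_0$ close to $a_0$. Then there is $\zeta\in C_c^\infty(\mathbb R;\mathbb C)$ such that the following function is $a_0$-strict:

$$r\mapsto\operatorname{Re}\Big(e^{-\mathrm i\phi'}\int\overline{\zeta(s)}\,\zeta(s+r)\,ds\Big).$$

Proof:

Step 1: Obtain a kernel by separation. Let $a=a_0+\varepsilon$, with $\varepsilon>0$ small. The convex cone generated by the functions $\operatorname{Re}(e^{-\mathrm i\phi}m_{a,h})$ contains no strictly positive element of $C(\overline{\mathbb R})$. Otherwise $\psi(a)\le\pi/2-\phi$.

By the Hahn–Banach and Riesz theorems, some probability measure $\nu$ on $\overline{\mathbb R}$ gives every generator a nonpositive integral. Define $k(r)=\int_{\mathbb R}\cos(\omega r-\phi)\,d\nu$. By (5),

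$$\mathcal D_h^a(k)\ge\nu(\{\infty\})\cos\phi\int_0^he^{-(1-2a)r}dr .$$

The left side is $o(h)$ as $h\downarrow0$, so $\nu(\{\infty\})=0$. Thus $k(0)=\cos\phi$, $|k|\le1$, and $\mathcal D^a_h(k)\ge0$ for all $h$.

Step 2: Make the kernel strict. Set

$$K=\frac2{1-2a_0},\qquad \varepsilon'=\varepsilon-K\varepsilon^2,\qquad \beta=1-2a_0-\varepsilon .$$

Let $\varphi(r)=\max\{1-\varepsilon'|r|,0\}$ and $\tilde\varphi(r)=\varphi(r)e^{-\varepsilon r}$. Since $\varphi$ is real and positive definite, $\varphi k$ is a $\phi$-kernel. Integration by parts gives

$$\mathcal D^{a_0}_h(\varphi k)=\tilde\varphi(h)\mathcal D^a_h(k)-\int_0^h\tilde\varphi'(r)\mathcal D_r^a(k)\,dr+\cos\phi\int_0^he^{-\beta r}\big(\varphi(r)-e^{-\varepsilon r}\big)dr .$$

For $h>0$, the first two terms are nonnegative. The last integral is at least $\varepsilon^2\int_0^he^{-\beta r}(Kr-r^2/2)\,dr$. This is at least $c\varepsilon^2[h]$, because $K\beta>1$.

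For $h<0$, the first term is nonnegative and the last is at least $\frac12\varepsilon h^2\cos\phi$. On $(-1/\varepsilon',0)$,

$$\tilde\varphi'(r)=\varepsilon e^{\varepsilon|r|}(\varepsilon'|r|-K\varepsilon),$$

which is negative only if $|r|<2K$. There $\mathcal D^a_r(k)\le C|r|$. So the second term is at least $-C\varepsilon^2[h]$, with $C$ independent of $\varepsilon$ and $k$.

Hence $\varphi k$ is $a_0$-strict for small $\varepsilon$. Rename it $k$, and rename its measure $\nu$.

Step 3: Prove a moment bound. Choose $\alpha\in(0,1)$ with $\phi<(1-\alpha)\pi/2<\phi'$. Strictness and boundedness give $\int_0^h(k(0)-k(r))\,dr\le Ch^2$ for all $h>0$. Integrating against $\tau^2e^{-\tau h}dh$ yields

$$\int\operatorname{Re}\Big(e^{-\mathrm i\phi}\frac{-\mathrm i\omega}{\tau-\mathrm i\omega}\Big)d\nu\le C\min\{1,1/\tau\}.$$

Now integrate against $\tau^{\alpha-1}d\tau$ over $(0,\Lambda)$. The right side stays bounded as $\Lambda\to\infty$, while

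$$\int_0^\Lambda\tau^{\alpha-1}\frac{-\mathrm i\omega}{\tau-\mathrm i\omega}\,d\tau\longrightarrow\frac{\pi}{\sin\pi\alpha}(-\mathrm i\omega)^\alpha .$$

For $\omega\ne0$, the argument of the integrand has a fixed sign and grows in magnitude with $\tau$. So the partial integrals have argument at most $\alpha\pi/2$ in magnitude. Since $\phi+\alpha\pi/2<\pi/2$, Fatou's lemma gives $\int|\omega|^\alpha d\nu<\infty$.

Step 4: Smooth the kernel. Let $\varpi$ be an even, positive definite probability density in $C_c^\infty$, and let $k_\delta=k*\delta^{-1}\varpi(\cdot/\delta)$. This is a $\phi$-kernel. It is also a $\phi'$-kernel, since $\cos(\omega r-\phi)$ is a positive combination of $\cos(\pm\omega r-\phi')$.

By Step 3 and dominated convergence, $\sup|k-k_\delta|=o(\delta^\alpha)$ and $\sup|k_\delta'|=o(\delta^{\alpha-1})$. Use the first bound for $|h|\ge\delta$ and the second for $|h|\le\delta$. On any fixed bounded range of $h$, this gives

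$$\mathcal D_h^{a_0}(k_\delta)\ge c[h]-o(1)\,h^2(\delta+|h|)^{\alpha-1}. \tag{12}$$

To offset the error, define, for $0<\delta<1$,

$$j_\delta(r)=\varpi(r)\operatorname{Re}\Big(e^{-\mathrm i\phi'}\big((1-\mathrm ir)^\alpha-(\delta-\mathrm ir)^\alpha\big)\Big).$$

The difference of powers is a positive multiple of $\int_0^\infty e^{\mathrm i\omega r}(e^{-\delta\omega}-e^{-\omega})\omega^{-1-\alpha}d\omega$. So $j_\delta$ is a $\phi'$-kernel, bounded uniformly in $\delta$.

The argument of $\mathrm ie^{-\mathrm i\phi'}(\delta-\mathrm ir)^{\alpha-1}$ stays in a compact subinterval of $(-\pi/2,\pi/2)$. Therefore $j_\delta'(r)\ge c(\delta+|r|)^{\alpha-1}-C$. For bounded $h$, it follows that

$$\mathcal D_h^{a_0}(j_\delta)\ge ch^2(\delta+|h|)^{\alpha-1}-Ch^2. \tag{13}$$

Choose $\varepsilon_1$ small and then $\delta$ small. By (12) and (13), $k_\delta+\varepsilon_1j_\delta$ is $a_0$-strict. Large $|h|$ is handled as at the start of this appendix.

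Step 5: Factor the kernel. The kernel just obtained equals $\operatorname{Re}(e^{-\mathrm i\phi'}\Gamma)$ for a positive definite $\Gamma$. Its even and odd parts are $\cos\phi'\operatorname{Re}\Gamma$ and $\sin\phi'\operatorname{Im}\Gamma$, so $\Gamma\in C_c^\infty$.

By the Boas–Kac theorem [11], every continuous, compactly supported, positive definite function on $\mathbb R$ has the form $\int\overline{\zeta(s)}\zeta(s+r)\,ds$ with $\zeta\in L^2$ compactly supported. Here $|\hat\zeta|^2$ is proportional to $\hat\Gamma$ and decays rapidly, so $\zeta$ is smooth. ■

**Appendix C:**

Proof of Theorem 2: We design a self-similar trajectory $x(s,\rho)$, where $s$ is logarithmic time and $\rho$ labels the layers of the network. The costs are recovered at the end.

Step 1: Construct wave packets. Choose $\vartheta$ for which the infimum in (3) exceeds $\gamma$. By (4), $q(a)\to0$ as $a\to1/2$. The infimum therefore vanishes at $\vartheta=0$, as it does at $\vartheta=1$, so $0<\vartheta<1$. Put $b=(1-\vartheta)/\vartheta$ and $g=\gamma/\vartheta$. Then $g/(1+b)=\gamma$, and for some $\varepsilon_0>0$,

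$$a+bq(a)>g+2\varepsilon_0,\qquad0<a<1/2. \tag{14}$$

Letting $a\to1/2$ and $a\to0$ shows that $g<1/2$ and $g<b/2$.

Let $A=-\partial_\rho^2+b\partial_\rho$, and identify $\mathbb C$ with $\mathbb R^2$. For a packet $z\in C_c^\infty(\mathbb R^2;\mathbb C)$, define

$$k_{z,a}(r)=e^{-ar}\iint e^{-2as-2(g-a)\rho}\,\langle z(s,\rho),Az(s+r,\rho)\rangle\,ds\,d\rho .$$

Fix $a_0\in[0,g]$ and put $\theta=g-a_0$. By (14), Lemma 1 applies with

$$\sin\phi=1-2(\theta+\varepsilon_0)/b<\sin\phi'<1-2\theta/b .$$

The operator $A$ multiplies $e^{(\theta+\mathrm i\xi)\rho}$ by $\theta(b-\theta)+\xi^2+\mathrm i\xi(b-2\theta)$. For $\xi<0$, the argument of this number takes every value in $(-\arcsin(1-2\theta/b),0)$. Choose $\xi$ so that it equals $-\phi'$, and set

$$z(s,\rho)=e^{a_0s+(\theta+\mathrm i\xi)\rho}\,\zeta(s)\,\varpi(\varepsilon\rho).$$

As $\varepsilon\to0$, a positive multiple of $k_{z,a_0}$ converges in $C^1$, with fixed support, to the kernel of Lemma 1. So for small $\varepsilon$, $k_{z,a}$ is $a$-strict for all $a$ near $a_0$.

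By compactness, there are $\delta\in(0,1/2-g)$, finitely many packets $z_j$, and a smooth partition of unity $p_j$ on $[-\delta,g+\delta]$, such that $k_{z_j,a}$ is uniformly $a$-strict on the support of $p_j$. Let all packets be supported in $|s|+|\rho|\le R_0$.

Step 2: Superpose the packets. For a function $x(s,\rho)$, define

$$B[x](s,s')=\int_s^{s'}\langle x(s,0)-x(r,0),Ax(r,0)\rangle\,e^{-r}dr .$$

This equals $\int_s^{s'}\langle x(r,0)-x(s,0),d\eta(r)\rangle$ for $d\eta=-e^{-r}Ax(r,0)\,dr$, so it is the Bregman divergence that we must make positive. It is additive over orthogonal components of $x$. Write $h=s'-s$, $s_-=\min\{s,s'\}$ and $s_+=\max\{s,s'\}$.

For $z^{\sigma,\tau}(s,\rho)=e^{g\tau}z(s-\sigma-\tau,\rho-\tau)$, a change of variables gives

$$\iint e^{2a\sigma}B[z^{\sigma,\tau}](s,s')\,d\sigma\,d\tau=e^{-(1-2a)s}\,\mathcal D_h^a(k_{z,a}). \tag{15}$$

Let $\bar a:\mathbb R\to[-\delta,g+\delta]$ be smooth, equal to $g+\delta$ on $(-\infty,-1]$ and to $-\delta$ on $[1,\infty)$. For a new small $\varepsilon>0$, put

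$$w(\sigma)=\exp\Big(2\int_0^\sigma\bar a(\varepsilon r)\,dr\Big),\qquad w_j(\sigma)=p_j(\bar a(\varepsilon\sigma))\,w(\sigma),\qquad E(\sigma)=e^{-\sigma}w(\sigma).$$

Then $E'/E\le-(1-2g-2\delta)<0$. For $L\le\infty$, let

$$B_L=\sum_j\iint_{|\sigma|\le L}w_j(\sigma)\,B[z_j^{\sigma,\tau}]\,d\sigma\,d\tau .$$

The term $B[z_j^{\sigma,\tau}]$ vanishes unless $|\tau|\le R_0$ and $[s_-,s_+]$ meets $[\sigma-R_0,\sigma+R_0]$. It is always bounded in magnitude by $Ce^{-\sigma}[h]$.

For bounded $r$ and $a=\bar a(\varepsilon s)$, we have $w_j(s+r)/w(s)=p_j(a)e^{2ar}+O(\varepsilon)$, uniformly in $s$. So (15) gives, for any fixed $H$ and $|h|\le H$,

$$B_\infty(s,s')=E(s)\Big(\sum_jp_j(a)\mathcal D^a_h(k_{z_j,a})+O(\varepsilon)h^2\Big).$$

For $|h|>2R_0$, no packet is present at both times. Since $k_{z_j,a}(0)>0$ on the support of $p_j$, the same approximation gives $-\partial_{s'}B_\infty\asymp E(s')$. Thus increasing $h$ beyond $H$ loses at most $CE(s)e^{-(1-2g-2\delta)H}$, while decreasing $h$ below $-H$ adds a quantity comparable to $\int_{s'}^{s-H}E$. Choose $H$ large and then fix $\varepsilon$ small. We obtain

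$$B_\infty(s,s')\ge cE(s_-)[h]\quad\text{for all } s,s'.$$

Now truncate, using the bound on each term and $\int_\sigma^\infty E\le CE(\sigma)$. There is $R_1\ge R_0+1$ such that

$$B_L\ge\begin{cases}cE(s_-)[h],&|s_-|\le L-R_1,\\-CE(-L)[h],&s_-<-L+R_1,\\-CE(L)[h],&s_->L-R_1.\end{cases} \tag{16}$$

The constants, including $R_1$, do not depend on $L$. Moreover, $E(-L)\asymp e^{(1-2g-2\delta)L}$ and $E(L)\asymp e^{-(1+2\delta)L}$.

Step 3: Repair both ends with one scalar component. Fix $0<\beta<\min\{\delta,g(b-g)\}$. Let $y(s,\rho)=e^{g\rho}Y(s-\rho)$, where

$$Y(\sigma)=\begin{cases}e^{g\sigma}(e^\sigma+e^{-2L})^\beta,&\sigma\le-1,\\1+(e^{-\sigma}+e^{-2L})^\beta,&\sigma\ge1.\end{cases}$$

Join the two formulas on $[-1,1]$ by a fixed smooth partition of unity. Put

$$F=-Ay(\cdot,0)=Y''+(b-2g)Y'-g(b-g)Y .$$

Differentiation gives, uniformly in large $L$,

$$\begin{aligned}Y'&\asymp Y,& F&\asymp\frac{Ye^\sigma}{e^\sigma+e^{-2L}}&&(\sigma\le-1),\\-Y'&\asymp e^{-\sigma}(e^{-\sigma}+e^{-2L})^{\beta-1},&-F&\asymp1&&(\sigma\ge1).\end{aligned} \tag{17}$$

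Choose $s_*\ge1$, independent of $L$, with $Y(-s_*)\le\inf_{[-1,\infty)}Y$. Consider

$$B[y]=\int_s^{s'}(Y(r)-Y(s))F(r)e^{-r}dr .$$

Every point $r\le-s_*$ contributes nonnegatively. The points $r\ge-s_*$ contribute at least $-C[h]$ in total. If $s_-\ge1$, every point contributes nonnegatively. Since $E(s_-)\ge E(1)$ for $s_-\le1$, we can fix $\varepsilon_2>0$, independent of $L$, so that the first bound in (16) also holds for

$$B:=B_L+\varepsilon_2^2B[y].$$

Suppose $[s_-,s_+]$ meets $I=[-L-R_1,L+R_1]$. In the second case of (16), it contains an interval of length $\min\{|h|,1\}$ within distance $R_1+1$ of $-L$. Using (17) there,

$$B[y]\ge\big(ce^{(1-2g-2\beta)L}-C\big)[h].$$

In the third case, the same argument near $L$ gives $B[y]\ge ce^{-(1+\beta)L}[h]$. Since $\beta<\delta$, both bounds dominate the losses in (16) for large $L$. Fix such an $L$. Then

$$B(s,s')\ge c[h]\quad\text{whenever }[s_-,s_+]\text{ meets } I. \tag{18}$$

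From now on, constants may depend on $L$.

Step 4: Discretize. For small $\Delta>0$, restrict $\rho$ to $\Delta\mathbb Z$ and replace $A$ by

$$A_\Delta x(\rho)=\frac{e^{-b\Delta/2}\big(x(\rho)-x(\rho+\Delta)\big)+e^{b\Delta/2}\big(x(\rho)-x(\rho-\Delta)\big)}{\Delta^2}.$$

Let $x(s,\rho)$ have the components $\varepsilon_2y$ and $\Delta\sqrt{w_j(\sigma)}\,z_j^{\sigma,\tau}$, for $\sigma,\tau\in\Delta\mathbb Z$ and $|\sigma|\le L$.

Fix a period in $\Delta\mathbb Z$ larger than $2R_0+2\Delta$. Let packets share a copy of $\mathbb C$ when they have the same $(j,\sigma)$ and their values of $\tau$ agree modulo this period. Two such packets are never both present among three consecutive layers. So they do not interact, and $x$ takes values in a fixed space $\mathbb R^n$. For a permutation matrix $O$,

$$x(s,\rho+\Delta)=e^{g\Delta}\,O\,x(s-\Delta,\rho). \tag{19}$$

Let $d\eta=-e^{-s}A_\Delta x(s,0)\,ds$. The packet part of the corresponding Bregman integral is a Riemann sum, and it differs from $B_L$ by $o(1)[h]$ as $\Delta\to0$. By Taylor's formula, $F$ changes by $O(\Delta)|F|$ on the two tails and by $O(\Delta)$ on $[-1,1]$. Also, $|F|e^{-s}$ is bounded and integrable. Hence (17) and (18) persist for small $\Delta$, which we now fix.

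Both $x(\cdot,0)$ and $\eta$ are bounded and Lipschitz. Outside $I$ only the scalar component is present, and $d\eta/dx\asymp1$ there by (17). Together with (18), this gives, for all $s,s'$ and with $x(s)=x(s,0)$,

$$\int_s^{s'}\langle x(r)-x(s),d\eta(r)\rangle\ge c\big(\|x(s)-x(s')\|^2+\|\eta(s)-\eta(s')\|^2\big). \tag{20}$$

Step 5: Build the network. Let $M$ be large, and put $\rho_m=m\Delta$ and $W=e^{(1+b)\rho_M}$. For $0\le m\le M$, layer $m$ consists of $N_m=\lceil We^{-(1+b)\rho_m}\rceil$ agents. Thus $N\asymp W$. Join each agent of layer $m$ to each agent of layer $m+1$ with weight

$$\frac{We^{-b(\rho_m+\Delta/2)}}{\Delta^2N_mN_{m+1}} .$$

Use the time $t=e^{-2L}-e^{-s}$, for $2L\le s\le\rho_M-2L$. Give each agent of layer $m\ge1$ the trajectory $x(s,\rho_m)$. Give layer $0$ the value $\varepsilon_2(1+t)/4$ in the scalar component and zero in the others. Define $\eta^i(t)=-\int_0^t\sum_j\mathcal L_{ij}x^j\,dt$.

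Every pair $(x^i,\eta^i)$ satisfies (20) with a constant independent of $i$ and $M$:

- For $2\le m<M$, (19) shows that the pair is $e^{g\rho_m}O^m(x,\iota\eta)(s-\rho_m)$, up to a constant added to $\eta$. Here $\iota=We^{-(1+b)\rho_m}/N_m\in(1/2,1]$.
- Layers $0$ and $1$ see only the scalar component, and $\varepsilon_2y\ge\varepsilon_2$ on them. So $\dot x^i\asymp\dot\eta^i\asymp1$ in layer $0$. Lowering layer $0$ only makes $\dot\eta^i$ more negative in layer $1$, where $-\dot x^i\asymp-\dot\eta^i\asymp1$.
- Layer $M$ also sees only the scalar component. There $y(s,\rho_{M-1})-y(s,\rho_M)\asymp e^{s-\rho_M}y(s,\rho_M)$, so $d\eta^i/ds\asymp y(s,\rho_M)\asymp dx^i/ds$.

Step 6: Recover the costs. We use the following extension theorem [12, Theorem 2.4]. Suppose values $\Phi$ and vectors $G$ on a subset of $\mathbb R^n$ satisfy, for all pairs of its points,

$$\Phi(v)-\Phi(u)-\langle G(u),v-u\rangle\ge\frac1{2K}\|G(v)-G(u)\|^2 .$$

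Then they are the values and gradients of a convex function on $\mathbb R^n$ with a $K$-Lipschitz gradient.

Assume $c\le1$ in (20), and set $\Phi_i(\eta^i(t))=\int_0^t\langle x^i,d\eta^i\rangle$. By (20) in both orders, equal values of $\eta^i$ carry equal values of $\Phi_i$ and of $x^i$. Apply the theorem to $\Phi_i-\frac c2\|\cdot\|^2$ and $G=x^i-c\eta^i$, with $K=2/c$. It follows that $\Phi_i$ extends to a $c$-strongly convex function with a $(c+2/c)$-Lipschitz gradient and $\nabla\Phi_i(\eta^i(t))=x^i(t)$.

The costs $f_i=\Phi_i^*$ satisfy Assumption 1 with $\kappa$ independent of $M$. By uniqueness, the designed trajectory is the solution of (1) on its time interval.

At $t=0$, all $\|x^i\|$ are bounded independently of $M$. This holds because $Y(\sigma)\le Ce^{g\sigma}$ and only a bounded number of layers carry packets. Since $x^i(0)$ minimizes $f_i$,

$$\mu N\|x^*\|\le\Big\|\sum_i\nabla f_i(0)\Big\|\le lN\max_i\|x^i(0)\| .$$

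So $\|x^*\|\le C$ and $R\le C$. The trajectory is not constant, so $R>0$.

Finally, take the last layer with $\rho_m\le\rho_M-2L$. At $s=\rho_m$, its scalar component is

$$\varepsilon_2Y(0)e^{g\rho_m}\ge cW^{g/(1+b)}\ge cN^\gamma .$$

Letting $M\to\infty$ completes the proof. ■
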